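\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restated}[1]{\par\medskip\noindent{\bf #1:} \itshape}{\par}

\newcommand{\V}{\mathcal{V}}
\newcommand{\D}[1]{{\bf Def~#1}}
\newcommand{\OHP}{{\bf Original HP}}
\newcommand{\UHP}{{\bf Updated HP}}
\newcommand{\MHP}{{\bf Modified HP}}

\begin{document}

\title{Fifteen Definitions of Actual Causation and One Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckers built twelve definitions of actual causation out of notions of causal sufficiency, and determined exactly which equivalences hold among them and the three Halpern \& Pearl definitions. This paper gives a short, self-contained proof of that theorem. Four of the six equivalences are instances of one fact, proved without case distinctions: under strong or direct sufficiency, causation does not depend on the set of contexts over which sufficiency is demanded. That there are no further equivalences follows from five questions about a single model with five binary variables.
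\end{abstract}

\section{Introduction}

Since \citet{pearl00} proposed to define actual causation in terms of structural equations, definitions have multiplied, and it has become hard to tell which of them really differ. The best known are the three {\em HP definitions} \citep{hp01,hp05,halpern15}. \citet{beckers21} added twelve that express the idea of a cause as a Necessary Element of a Sufficient Set.\footnote{The phrase comes from \citet{wright88}.} His main theorem sorts all fifteen into nine equivalence classes.\footnote{This is his Theorem 5.3; I follow the numbering of the arXiv version. I know of no proof besides the original one. Related later results concern special models: \citet{beckers22} shows that the notions of sufficiency coincide when the inputs are independent, and \citet{du26} relate \MHP\ to Wright's test in monotone models.} In particular, exactly one of the HP definitions turns out to belong to his family.

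The theorem has two halves. For the equivalences, Beckers compares sufficiency in the actual context with sufficiency in all contexts. He removes root variables from networks, by a different argument for each kind of sufficiency, and then gives two more arguments for effects that are themselves roots. One of the steps assumes that every variable has at least two values. For the non-equivalences he uses five models, and leaves the differences among the HP definitions to the literature and to further examples.

I simplify both halves. For the first I keep Beckers' idea of moving roots from the network into the witness, but apply it to an {\em arbitrary} set of contexts that contains the actual one. The sufficiency condition itself then guarantees that the move changes no equation. One argument covers both kinds of sufficiency, both directions, and root effects, with no assumption about ranges. For the second half I give one model that separates all nine classes, the HP definitions included. No result of Beckers' paper is assumed.

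Sections \ref{sec:models} to \ref{sec:suf} recall the models, the HP definitions, and causal sufficiency. Section \ref{sec:ac} states the theorem and the three propositions that yield its equivalences. Section \ref{sec:sep} presents the separating model. The Appendix contains the proofs.

\section{Structural Equations Models}\label{sec:models}

A {\em causal model} $M$ has exogenous variables, a set $\V$ of endogenous variables, a nonempty range for each variable, and for each $V\in\V$ an equation that gives $V$ as a function of the other variables. A {\em context} assigns values to the exogenous variables. A {\em setting} $\sigma$ assigns values to some endogenous variables, and the corresponding {\em intervention} replaces their equations by those values. Models are strongly recursive (acyclic), so the equations have a unique solution in each context $\vec v$ under each intervention $\sigma$. We write $(M,\vec v)\models[\sigma]\varphi$ if $\varphi$ holds in this solution.

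As in \citet[Section 4.1]{beckers21}, an exogenous variable $U$ may occur only in equations $V=U$. Such a $V$ is a {\em root}.\footnote{The theorem needs this standing convention. If $Y=X\land U$ were allowed and $X=U=1$, then $X=1$ would cause $Y=1$ according to \D3 below, but not according to \D6.}

\begin{observation}\label{obs:comp}
In any context, extending an intervention by values that the variables take under it anyway does not change the solution.
\end{observation}

Indeed, the old solution solves the new equations. This is the familiar property of {\em composition} \citep{pearl00}.

Throughout, $\vec u$ is the actual context, and a star marks {\em actual values}, those taken in $\vec u$ without intervention. {\em Contrast values} $\vec x'$ differ from the actual ones in every coordinate.

\section{The HP Definitions}\label{sec:hp}

All fifteen definitions are compared on effects $Y=y$ and candidate causes $\vec X=\vec x$ with $Y\notin\vec X$. They share one scheme.

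\begin{definition}
$\vec X=\vec x$ {\em causes} $Y=y$ in $(M,\vec u)$ if
\begin{description}
\item[{\rm AC1.}] $\vec x$ and $y$ are the actual values;
\item[{\rm AC2.}] a condition specific to the definition holds;
\item[{\rm AC3.}] no restriction of $\vec X=\vec x$ to a proper subset of $\vec X$ satisfies AC2.
\end{description}
\end{definition}

We take AC1 for granted from here on.

\begin{definition}
For \OHP, AC2 asks for contrast values $\vec x'$ and a {\em witness} $\vec W=\vec w$, with $\vec W\subseteq\V\setminus\vec X$, such that
\begin{description}
\item[{\rm AC2(a).}] $(M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\,Y\neq y$;
\item[{\rm AC2(b).}] $(M,\vec u)\models[\vec X\gets\vec x,\vec W\gets\vec w,\vec Z\gets\vec z^*]\,Y=y$ for all $\vec Z\subseteq\V\setminus(\vec X\cup\vec W)$.
\end{description}
\UHP\ demands that AC2(b) also hold, for the same sets $\vec Z$, when only part of $\vec W\gets\vec w$ is imposed. \MHP\ demands just AC2(a), with $\vec w=\vec w^*$.
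\end{definition}

A witness never contains $Y$, since it would have to set $Y$ both to $y$ and to another value.

\section{Causal Sufficiency over a Set of Contexts}\label{sec:suf}

Beckers has three notions of sufficiency, each in one version for the actual context and one for all contexts. I state them for any set $K$ of contexts with $\vec u\in K$. Sufficiency always means sufficiency for $Y=y$.

\begin{definition}\label{def:suf}
Let $\sigma$ be a setting, and let $\vec S\subseteq\V$ be a {\em network}: a set that contains $Y$ and no variable of $\sigma$. Call the endogenous variables $\vec T$ outside both $\sigma$ and $\vec S$ the {\em remaining} variables. Over $K$, the setting $\sigma$ is
\begin{itemize}
\item {\em weakly sufficient} if $(M,\vec v)\models[\sigma]\,Y=y$ for all $\vec v\in K$;
\item {\em strongly sufficient along $\vec S$} if there are values $\vec s$, including $y$ for $Y$, such that $(M,\vec v)\models[\sigma,\vec T\gets\vec t\,]\,\vec S=\vec s$ for all $\vec v\in K$ and all values $\vec t$;
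\item {\em directly sufficient} if it is strongly sufficient along $\{Y\}$.\footnote{This is the form in which networks enter Beckers' definitions of causation; see his Definitions 4.10 and 5.2. As he notes, direct and strong sufficiency also occur in \citet{weslake15}.}
\end{itemize}
For weak and direct sufficiency the only network allowed is $\{Y\}$.
\end{definition}

In each context we may choose for $\vec t$ the values that $\vec T$ takes under $\sigma$. Observation \ref{obs:comp} then gives $(M,\vec v)\models[\sigma]\,\vec S=\vec s$, and hence the following.

\begin{observation}\label{obs:weak}
A strongly or directly sufficient setting is weakly sufficient. If it consists of actual values, then $\vec s=\vec s^*$.
\end{observation}

\section{Causation from Sufficiency}\label{sec:ac}

\subsection{Twelve Definitions}

To test whether $\vec X=\vec x$ is necessary, we put a {\em replacement} $\xi$ in its place. For {\em contrastive} necessity $\xi$ is $\vec X=\vec x'$ for some contrast values $\vec x'$. For {\em minimal} necessity $\xi$ is the empty setting.

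\begin{definition}
In Beckers' definitions, AC2 asks for a replacement $\xi$, a witness $\vec W$ and a network $\vec N$, with $\vec X,\vec W,\vec N$ pairwise disjoint, such that
\begin{description}
\item[{\rm AC2(a).}] $(\xi,\vec W=\vec w^*)$ is sufficient along no network $\vec S\subseteq\vec N$;
\item[{\rm AC2(b).}] $(\vec X=\vec x,\vec W=\vec w^*)$ is sufficient along $\vec N$.
\end{description}
The twelve instances \D1, \dots, \D{12} are numbered as follows.
\begin{center}
\begin{tabular}{l|ccc|ccc}
 & \multicolumn{3}{c|}{$K=\{\vec u\}$} & \multicolumn{3}{c}{$K=$ all contexts}\\
 & weak & strong & direct & weak & strong & direct\\ \hline
contrastive & 1 & 2 & 3 & 4 & 5 & 6\\
minimal & 7 & 8 & 9 & 10 & 11 & 12
\end{tabular}
\end{center}
\end{definition}

An empty $\vec X$ satisfies AC2 under none of the fifteen definitions, as AC2(a) would contradict AC2(b), or Observation \ref{obs:comp} in the case of \MHP. So AC3 is automatic for a single variable.

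\subsection{The Equivalences}

Two definitions are {\em equivalent} if they agree in every model and context, for every candidate cause and effect.

\begin{theorem}[Beckers]\label{thm:main}
The fifteen definitions satisfy the following equivalences, and no others:
\begin{itemize}
\item \MHP\ iff \D1;
\item \D2 iff \D5;
\item \D8 iff \D{11};
\item \D3 iff \D6 iff \D9 iff \D{12}.
\end{itemize}
\end{theorem}

Most of the positive half is contained in one statement.

\begin{proposition}\label{pro:context}
For strong or direct sufficiency, and either kind of necessity, whether $\vec X=\vec x$ satisfies AC2 does not depend on $K$.
\end{proposition}

The reason is that the context can act only through roots in the network, and AC2(b) forces those roots to be constant on $K$. So we may as well hold them fixed, after which the context has nothing left to act on.

The other two equivalences come from unfolding the definitions, as they do for Beckers.\footnote{For Proposition \ref{pro:direct} I add a step to ensure that the contrast values differ from the actual ones in every coordinate.}

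\begin{proposition}\label{pro:weak}
\D1 is equivalent to \MHP, and nothing satisfies \D7.
\end{proposition}

\begin{proposition}\label{pro:direct}
\D3 is equivalent to \D9.
\end{proposition}

\section{Excluding All Other Equivalences}\label{sec:sep}

This leaves nine classes to be told apart.

\begin{example}\label{ex:model}
All variables are binary. There are two roots $A$ and $X$, each with its own exogenous variable, and $(a,x)$ denotes the context in which $A=a$ and $X=x$. The other equations are
\[
B=A,\qquad C=B,\qquad Y=A\lor(C\leftrightarrow X).
\]
Thus {\em $Y=0$ exactly when $A=0$ and $C\neq X$}. Without interventions on $B$, $C$ or $Y$ we have $Y=A\lor\lnot X$, so the actual value of $Y$ is $1$ in every context but $(0,1)$.
\end{example}

\begin{proposition}\label{pro:table}
In Example \ref{ex:model}, the following candidates are ($+$) or are not ($-$) causes of $Y=1$.
\begin{center}\upshape
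\begin{tabular}{l|ccc|cc}
Question & 1 & 2 & 3 & 4 & 5\\
Context & $(1,1)$ & $(1,0)$ & $(0,0)$ & $(0,0)$ & $(1,0)$\\
Candidate & $X=1$ & $X=0$ & $B=0$ & $A=0$ & $C=1$\\ \hline
\D7 & $-$ & $-$ & $-$ & & \\
\MHP & $-$ & $-$ & $+$ & & \\
\UHP & $-$ & $+$ & $+$ & & \\
\D6 & $+$ & $-$ & $-$ & & \\
\D{10} & $+$ & $+$ & $-$ & & \\
\D5 & $+$ & $-$ & $+$ & $-$ & \\
\D{11} & $+$ & $-$ & $+$ & $+$ & \\
\D4 & $+$ & $+$ & $+$ & & $-$\\
\OHP & $+$ & $+$ & $+$ & & $+$
\end{tabular}
\end{center}
\end{proposition}

The table has one row for each class. The first three questions leave only two ties, and the last two questions break them, so the blank entries are not needed.\footnote{\citet{halpern16} suggests calling parts of causes ``causes'' under \MHP. That reading leaves its row unchanged. In Questions 1 and 2 every set that satisfies AC2 contains $A$, and $A=1$ is a cause by itself, with witness $\emptyset$ and $\{C\}$ respectively. So $X$ is part of no cause.}

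The model is designed so that changing the context brings out different known patterns. In Questions 1 and 2 the biconditional makes it behave like Beckers' Examples 7.11 and 7.13. Question 3 combines the roles of his Examples A.4 and A.6. Question 4 is a switch \citep{hall00}, which he also uses to separate \D2 from \D8. Question 5 is a form of the loaded gun example of \citet{hopkins03}.

\section{Conclusion}

Beckers' classification rests on one argument about roots, two unfoldings of definitions, and one model. The proof also gives slightly more than the theorem states. For strong and direct sufficiency, no new definition arises from a set of contexts lying between the actual one and all of them. And the nine classes remain distinct even if one fixes a single Boolean model and a single effect.

\appendix
\section{Appendix}

\section*{Causation from Sufficiency}

\begin{restated}{Proposition \ref{pro:context}}
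For strong or direct sufficiency, and either kind of necessity, whether $\vec X=\vec x$ satisfies AC2 does not depend on $K$.
\end{restated}

\begin{proof}
Let $\xi,\vec W,\vec N$ satisfy AC2 over $K$, and let $\vec R$ be the roots in $\vec N$. A root that is not intervened on gets its value from the context alone. So by AC2(b) all contexts in $K$ give $\vec R$ the same values, and these are $\vec r^*$ because $\vec u\in K$. In particular $Y\notin\vec R$, or else $(\xi,\vec W=\vec w^*)$ would be sufficient along $\{Y\}$.

In the contexts of $K$ the equations for $\vec R$ thus already read $\vec R=\vec r^*$, and the intervention $\vec R\gets\vec r^*$ changes nothing. Hence, over $K$, for either setting $\sigma$ in AC2 and any network $\vec S\subseteq\vec N\setminus\vec R$,
\[
(\sigma,\vec R=\vec r^*)\text{ is sufficient along }\vec S
\quad\text{iff}\quad
\sigma\text{ is sufficient along }\vec S\cup\vec R,
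\]
as the two sides have the same remaining variables and the same solutions. Therefore $\xi$, $\vec W\cup\vec R$, $\vec N\setminus\vec R$ also satisfy AC2 over $K$.

The new network contains no root. So every intervention now involved in AC2 sets all the roots, and leaves no exogenous variable in any equation. The new triple therefore satisfies AC2 over every choice of $K$.
\end{proof}

\begin{restated}{Proposition \ref{pro:weak}}
\D1 is equivalent to \MHP, and nothing satisfies \D7.
\end{restated}

\begin{proof}
By Observation \ref{obs:comp}, every setting of actual values is weakly sufficient over $\{\vec u\}$. For \D7 this refutes AC2(a). For \D1 it makes AC2(b) automatic, and AC2(a) is the condition of \MHP.
\end{proof}

\begin{restated}{Proposition \ref{pro:direct}}
\D3 is equivalent to \D9.
\end{restated}

\begin{proof}
By definition, $\vec W=\vec w^*$ fails to be directly sufficient iff $(\vec X=\vec x'',\vec W=\vec w^*)$ fails to be so for some values $\vec x''$. Hence AC2 of \D3 implies AC2 of \D9. Conversely, given AC2 of \D9, take such an $\vec x''$ and move into the witness the variables on which it agrees with $\vec x$. What is left of $\vec X$ satisfies AC2 of \D3. So the two conditions have the same minimal sets.
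\end{proof}

\section*{Excluding All Other Equivalences}

\begin{restated}{Proposition \ref{pro:table}}
In Example \ref{ex:model}, the verdicts are those of the table in Section \ref{sec:sep}.
\end{restated}

\begin{proof}
Each candidate is a single variable at its actual value, so only AC2 is at issue. Proposition \ref{pro:weak} gives the row of \D7. The other numbered definitions in the table use sufficiency over all contexts. By Observation \ref{obs:weak}, a setting that is not weakly sufficient is not sufficient in any sense.

\medskip\noindent{\em Question 1: $X=1$ in $(1,1)$, where $A=B=C=1$.}
\begin{itemize}
\item[$+$] \D{4, 5, 6, 10, 11}: take $\vec W=\{C\}$ and $\vec N=\{Y\}$. The setting $(X=1,C=1)$ is directly sufficient, while $(X=0,C=1)$ and $C=1$ both give $Y=0$ in context $(0,0)$.
\item[$+$] \OHP: under the witness $(A=0,C=1)$ we have $Y=X$, whatever $B$ is.
\item[$-$] \MHP\ and \UHP: AC2(a) needs $A=0$ in the witness. This is not an actual value, and imposing just this part of the witness, with $X=1$, gives $Y=0$.
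\end{itemize}

\noindent{\em Question 2: $X=0$ in $(1,0)$, where $A=B=C=1$.}
\begin{itemize}
\item[$+$] \D{4, 10}: take $\vec W=\emptyset$. Since $Y=A\lor\lnot X$, the setting $X=0$ is weakly sufficient, while $X=1$ and the empty setting are not.
\item[$+$] \OHP\ and \UHP: take the witness $A=B=C=0$. With $X=1$ it gives $Y=0$. With $X=0$, any part of it gives $A=1$ or $C=0$, and so $Y=1$.
\item[$-$] \MHP: $A$ keeps the value $1$.
\item[$-$] \D{5, 6, 11}: if $A\in\vec W$, then AC2(a) fails along $\{Y\}$. Suppose $A\notin\vec W$ and AC2(b) holds. In context $(0,0)$, set $A$ to $0$ if it is a remaining variable, and all other remaining variables to $1$. Then $A=X=0$. Also $C=1$, by intervention if $C\notin\vec N$ and by Observation \ref{obs:weak} if $C\in\vec N$. So $Y=0$, a contradiction.
\end{itemize}

\noindent{\em Question 3: $B=0$ in $(0,0)$, where $A=C=X=0$.}
\begin{itemize}
\item[$+$] The HP definitions: take the empty witness. Setting $B$ to $1$ gives $Y=0$, and AC2(b) holds by Observation \ref{obs:comp}.
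\item[$+$] \D{4, 5, 11}: take $\vec W=\{A,X\}$ and, for strong sufficiency, $\vec N=\{C,Y\}$. Under this witness, in every context, $B=0$ gives $(C,Y)=(0,1)$ and $B=1$ gives $Y=0$. The latter yields AC2(a) for \D{11} too, since there $B$ is a remaining variable.
\item[$-$] \D6: $B$ does not occur in the equation for $Y$, so its value makes no difference to direct sufficiency.
\item[$-$] \D{10}: if $X\in\vec W$, the witness alone gives $A=1$ or $C=X=0$ in every context, so AC2(a) fails. If $X\notin\vec W$, then AC2(b) fails in context $(0,1)$.
\end{itemize}

\noindent{\em Question 4: $A=0$ in $(0,0)$, where $B=C=X=0$.}
\begin{itemize}
\item[$+$] \D{11}: take $\vec W=\{X\}$ and $\vec N=\{B,C,Y\}$. The setting $(A=0,X=0)$ gives $(B,C,Y)=(0,0,1)$. Now consider $X=0$ alone. If $\vec S$ contains $B$ or $C$, the first of these that it contains copies a remaining variable, and so has no fixed value. If $\vec S=\{Y\}$, setting $A$ to $0$ and $C$ to $1$ gives $Y=0$.
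\item[$-$] \D5: the contrast $A=1$ is directly sufficient with any witness.
\end{itemize}

\noindent{\em Question 5: $C=1$ in $(1,0)$, where $A=B=1$ and $X=0$.}
\begin{itemize}
\item[$+$] \OHP: under the witness $(A=0,X=1)$ we have $Y=C$, whatever $B$ is.
\item[$-$] \D4: if $A\in\vec W$, then AC2(a) fails. If $A\notin\vec W$, then AC2(b) fails in context $(0,0)$.\qedhere
\end{itemize}
\end{proof}

\begin{restated}{Theorem \ref{thm:main}}
The fifteen definitions satisfy the equivalences listed in Section \ref{sec:ac}, and no others.
\end{restated}

\begin{proof}
AC1 is common to all definitions and AC3 is determined by AC2. So Proposition \ref{pro:context} identifies \D{2, 3, 8, 9} with \D{5, 6, 11, 12}, respectively. Propositions \ref{pro:weak} and \ref{pro:direct} identify \D1 with \MHP\ and \D3 with \D9. Each of the resulting nine classes has a row in Proposition \ref{pro:table}, and any two rows disagree on some question.
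\end{proof}

\end{document}
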